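# Sharp Limits on the Flexibility of Transformed Gaussian Scale Mixtures for Extremes at Many Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shaby and Wadsworth made threshold inference feasible at many locations by adding a nugget to a randomly scaled, transformed Gaussian process. We determine how far the fit of such models can be improved by changing the scale distribution, the nugget, the correlation matrix and the link function, provided that all sites share the link. For pairwise tail dependence coefficients, the worst-case error of the best model is an explicit constant, approximately 0.1739. A step link achieves this accuracy in every dimension, and no choice of ingredients does better. For nondecreasing links, 93 sites already force an error of 0.166, and the worst-case error for joint exceedances at up to $m$ sites is $1/2-\Theta(1/m)$. If the latent correlation also decreases with distance, the error approaches the trivial value $1/2$ even for stationary isotropic max-stable targets in the plane. A separate link at every site removes these obstructions, whereas a fixed number of links leaves the general lower bounds intact.

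## 1 Introduction

Risk assessment for spatial extremes depends on the probability that several locations exceed a high level together. A model for these probabilities must be tractable, and it must be able to come close to the truth. In this paper, we measure the second property for a widely used class of tractable models.

Gaussian scale mixtures multiply a transformed Gaussian process by a random variable common to the whole domain. The versions of Huser et al. (2017) and Huser and Wadsworth (2019) cover both asymptotic dependence and asymptotic independence. Zhang et al. (2022) added an independent nugget, giving

$$X_i=R\,g(Z_i)+\epsilon_i,\qquad i=1,\dots,D. \tag{1}$$

The nugget makes the censored likelihood factorize given the latent process. They showed that it preserves the bivariate tail properties of both models, and they fitted (1) at up to 200 sites.

Their construction allows other links $g$, scale distributions and covariance functions. At two sites, this freedom yields any tail dependence coefficient. With many sites, all the coefficients must be fitted at once, and bivariate theory does not say how well that can be done.

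We answer this question for the whole class. The worst-case pairwise error is the root $p_*\approx0.1739$ of an equation involving the bivariate normal distribution. For nondecreasing links and groups of up to $m$ sites, the worst-case error lies between $1/2-1/m$ and $1/2-c/m$, with $c>0$ universal. For large groups, the guarantee is therefore hardly better than reporting $1/2$ for every coefficient. These lower bounds allow any correlation matrix and hold at every threshold, so they also apply to asymptotically independent submodels used at finite levels.

Section 2 reviews tail dependence coefficients and earlier work on the range of Gaussian-based models. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Tail Dependence at Many Locations

Let $Y_1,\dots,Y_D$ have continuous distribution functions $F_1,\dots,F_D$. For a nonempty set $A$ of sites, the tail dependence coefficient and the extremal coefficient are

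$$\chi(A)=\lim_{u\to1}\frac{P\{F_i(Y_i)>u\text{ for all }i\in A\}}{1-u},\qquad \theta(A)=\lim_{u\to1}\frac{P\{F_i(Y_i)>u\text{ for some }i\in A\}}{1-u}.$$

When all the limits exist, we call $\chi$ a *target*, and we write $\chi_{ij}=\chi(\{i,j\})$.

Targets are exactly the functions

$$\chi(A)=\mu\Big(\bigcap_{i\in A}S_i\Big)=\sum_{B\supseteq A}\lambda_B, \tag{2}$$

where the $S_i$ are sets of measure one in some measure space, and $\lambda_B$ is the measure of the points lying in $S_i$ precisely for $i\in B$ (Schlather and Tawn, 2002; Janßen et al., 2023). In particular, $(\chi_{ij})$ is a correlation matrix. Any nonnegative functions $V_s$ with $\int V_s\,d\mu=1$ are the spectral functions of a max-stable process (de Haan, 1984), for which

$$\chi(A)=\int\min_{s\in A}V_s\,d\mu,\qquad\theta(A)=\int\max_{s\in A}V_s\,d\mu. \tag{3}$$

### 2.1 Mixtures of Gaussian Processes

Several variants of (1) are now available. Dell'Oro et al. (2026) review and extend Gaussian location-scale mixtures. Shi et al. (2026) use a multiplicative log-Laplace nugget, which simplifies the marginal distributions. Hazra et al. (2025) let the scale vary in space by combining finitely many factors attached to knots. The extremal-$t$ and Hüsler–Reiss (Brown–Resnick) dependence structures arise as limits of Gaussian scale mixtures (Huser et al., 2017).

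### 2.2 The Range of Gaussian-Based Models

The closest earlier work concerns particular families. Nikoloulopoulos et al. (2009) found that $t$ copulas cover a wide range of pairwise coefficients. Shyamalkumar and Tao (2022) proposed judging a family by the tail dependence matrices it supports, and studied the geometry of this set for $t$ copulas. Strokorb et al. (2015) compared the tail correlation functions of several max-stable classes, and showed that variance-mixed Brown–Resnick processes cannot produce compact support. Janßen et al. (2023) related tail dependence matrices to $\ell_1$ metrics. We are not aware of an earlier sharp, dimension-free approximation error for any of these families.

Our methods draw on other fields. Thresholding a Gaussian vector with a prescribed Gram matrix is the rounding idea of Goemans and Williamson (1995). Gaussian noise stability (Borell, 1985) is used to show that such rounding is optimal in Khot et al. (2007) and Mossel et al. (2010). The obstruction to embedding cubes in Hilbert space is due to Enflo (1969). The planar sites in Section 3.4 are a dual form of the Besicovitch construction; see Keich (1999).

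## 3 Limits of Approximation

### 3.1 The Model Class

A *model* consists of a vector

$$X_i=H(R,Z_i,\epsilon_i),\qquad i=1,\dots,D, \tag{4}$$

and a level $x$ with $P(X_1>x)>0$. Here $H$ is measurable, $R$ is any random element, and the $\epsilon_i$ are independent and identically distributed. The vector $Z$ is Gaussian with standard margins and an arbitrary correlation matrix $(\rho_{ij})$. The three ingredients $R$, $Z$ and $(\epsilon_i)$ are independent. The model is *monotone* if $H$ is nondecreasing in its second argument. Monotone models include those of Zhang et al. (2022), location-scale mixtures, and their versions with a positive multiplicative nugget or a nugget inside the link.

The coefficients of a model are

$$\hat\chi(A)=\frac{P(\min_{i\in A}X_i>x)}{P(X_1>x)},\qquad\hat\theta(A)=\frac{P(\max_{i\in A}X_i>x)}{P(X_1>x)}.$$

Our lower bounds are closed conditions on finitely many coefficients. They therefore pass to all limits of models, including limits as the level increases.

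For upper bounds we need only (1), with $R$ standard Pareto and a Gaussian nugget of any fixed variance. Let $g$ be positive, bounded, continuous and strictly increasing. For $x>\sup g$ we have $P\{R\min_Ag(Z_i)>x\}=E\min_Ag(Z_i)/x$, while $P(\max_i|\epsilon_i|>\sqrt x)=o(1/x)$. Hence, as $x\to\infty$,

$$\hat\chi(A)\longrightarrow\frac{E\,g(\min_{i\in A}Z_i)}{E\,g(Z_1)}. \tag{5}$$

We call any limit of such set functions *attainable*. By $L^1$ approximation, the right side of (5) is attainable for every nondecreasing $g\ge0$ with finite positive mean.

The quantity of interest is

$$\Delta_m=\sup_{D,\ \chi}\ \ \inf_{\text{monotone models}}\ \ \max_{1\le|A|\le m}|\hat\chi(A)-\chi(A)|.$$

The model may depend on the target in any way, so this error cannot be reduced by more data or better computation.

### 3.2 Pairs of Sites

Let $\bar\Phi$ be the standard normal survival function. For standard normal $W,W'$ with correlation $t\in[0,1]$, and $a=\bar\Phi^{-1}(p)$, put

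$$\Lambda_t(p)=P(W>a,\ W'>a),\qquad\psi_t(p)=\frac{\Lambda_t(p)}p,\qquad e(p)=\max_{0\le t\le1}\{t-\psi_t(p)\}.$$

The equation $e(p)=p$ has a unique root $p_*$ in $(0,1/2]$. Numerically $p_*\approx0.1739$, with the maximum near $t=0.825$.

**Theorem 3.1.** *Let $0<p\le1/2$.*

1. *For every target there is an attainable $\hat\chi$ with $-e(p)\le\hat\chi_{ij}-\chi_{ij}\le p$ for all pairs. It is given by (5) with $\rho_{ij}=\chi_{ij}$ and $g(z)=1\{z>\bar\Phi^{-1}(p)\}$.*
2. *For every $\delta>0$ there is a target such that every model, monotone or not, has either a pair with $\chi_{ij}=0$ and $\hat\chi_{ij}\ge p$, or a pair with $\hat\chi_{ij}\le\chi_{ij}-e(p)+\delta$.*
3. *Consequently $\Delta_2=p_*$, and the value is the same if nonmonotone models are allowed.*
4. *There is a target on 93 sites for which every monotone model has $\max_{i,j}|\hat\chi_{ij}-\chi_{ij}|\ge0.166$.*

Zhang et al. (2022) note that their models cannot become independent at long range. Parts 1 and 2 give the exact worst-case cost of suppressing spurious dependence. Holding it below $0.05$ forces an underestimate of about $e(0.05)\approx0.31$ at some other pair. Similarly $e(0.01)\approx0.43$, and $e(p)\to1$ as $p\to0$. Part 4 shows that most of the obstruction is present in a network the size of their fire weather dataset.

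The choice of link does matter. The worst-case error of the Hüsler–Reiss family exceeds $0.21$ (Appendix A.2), so the step link improves on it strictly.

### 3.3 Groups of Sites

Areal risk involves more than two sites, and here the guarantee deteriorates.

**Theorem 3.2.** *There is a universal constant $c>0$ such that, for all $m\ge2$,*

$$\frac12-\frac1m\ \le\ \Delta_m\ \le\ \frac12-\frac cm .$$

*The upper bound is achieved by attainable coefficients.*

For any $d\ge1$, the targets in Theorem 3.1(2) and in this lower bound can be taken to come from a stationary max-stable process on $\mathbb R^d$ with finite dependence range (Lemma A.6).

### 3.4 Isotropic Processes in the Plane

The preceding targets need not be isotropic. We now turn to the setting of Zhang et al. (2022), in which the process is stationary and isotropic and the latent correlation, such as the Matérn, decreases with distance.

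**Theorem 3.3.** *There is a universal constant $C$ with the following property. For every $n\ge2$ there are sets $A,B\subset\mathbb R^2$, each of $m=2^n$ sites, such that:*

1. *Every monotone model whose correlation is a nonincreasing function of distance has $\hat\chi(A)\le\hat\chi(B)$ and $\hat\theta(A)\ge\hat\theta(B)$.*
2. *Some stationary isotropic max-stable process has $\chi(A)\ge1-C(\log n)^2/n$ and $\chi(B)\le1/n$.*
3. *Another stationary isotropic max-stable process has $\theta(A)/\theta(B)\le C(\log n)/n$.*

For the process in part 2, every model in part 1 has error at least $1/2-O\{(\log\log m)^2/\log m\}$ on $A$ or on $B$. The storms of the process in part 3 are narrow straight tracks with uniform orientation. For that process, every such model misstates $\theta(A)$ or $\theta(B)$ by a factor of order at least $(\log m/\log\log m)^{1/2}$.

### 3.5 Links That Vary Between Sites

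The last result shows that the shared link is responsible for these errors.

**Proposition 3.4.**

1. *Every target is approximated arbitrarily well, simultaneously for all $A$, by the limiting coefficients of $X_i=Rg_i(Z_i)+\epsilon_i$, with $R$ standard Pareto, Gaussian nuggets, and bounded nondecreasing links $g_i$.*
2. *Fix $K$. The worst-case lower bounds $p_*$ for pairs and $1/2-1/m$ for groups remain valid in each of two larger classes:*
   - *(a) the sites are divided into $K$ types, each with its own monotone $H$ and level, and all sites have the same exceedance probability;*
   - *(b) $\hat\chi(A)=\sum_{l=1}^KE\min_{i\in A}\{b_{il}\,g(Z_i)\}$, where $b_{il}\ge0$, $\sum_lb_{il}=1$, and $g\ge0$ is nondecreasing with mean one.*

Class (a) includes grouped $t$ copulas with $K$ groups. Class (b) is the limiting form of models with $K$ Pareto factors at knots, such as that of Hazra et al. (2025).

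## 4 Discussion

We have found the worst-case pairwise accuracy of transformed Gaussian mixtures with a shared link, and the order at which their accuracy for $m$ sites approaches the trivial bound. The upper bounds use only a Pareto scale and the Gaussian nugget of Zhang et al. (2022). Other scale distributions and nuggets may help computation or the fit to a particular dataset, but they cannot improve the pairwise constant or the order for groups.

These are worst-case statements, and they do not show that any published fit is poor. They do support checking multi-site exceedances directly. By Lemma A.3, two groups of equal size with matching pairwise coefficients receive the same joint coefficient under a monotone model, whatever the data show.

The exact constant relies on a Ramsey argument, so its examples are very large, unlike the 93-site example. We have not determined the pairwise constant for isotropic planar targets. Our lower bounds also do not cover models whose number of knots grows freely with $D$, or whose scale is itself a general spatial process.

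## A Technical Appendix

### A.1 Preliminary Results

We first recall two published results. Write $[q]=\{1,\dots,q\}$.

**Borell's inequality** (Borell, 1985; see Mossel et al., 2010). If $f:\mathbb R\to[0,1]$ is measurable and $W,W'$ are standard normal with correlation $t\in[0,1]$, then $Ef(W)f(W')\le\Lambda_t\{Ef(W)\}$.

**Product Ramsey theorem** (Graham et al., 1990, Section 5.1). Fix $k$, $N$ and a number of colors, and let $q$ be large enough. For every coloring of the $k$-tuples of two-element subsets of $[q]$, there are $I_1,\dots,I_k\subset[q]$ of size $N$ such that all tuples $(E_1,\dots,E_k)$ with $E_j\subset I_j$ have the same color.

**Lemma A.1.** *Let $t\in[0,1]$ and $0<p\le1/2$. Then $\psi_t$ is nondecreasing. Its tangent line $L$ at $p$ has slope in $[0,1/p]$, and $\Lambda_t(v)\le vL(v)$ for all $v\in[0,1]$.*

*Proof.* The case $t=1$ is trivial. Otherwise put $b=\{(1-t)/(1+t)\}^{1/2}$ and $a=\bar\Phi^{-1}(v)$. Differentiation gives

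$$\Lambda_t'(v)=2\bar\Phi(ba),\qquad\Lambda_t''(v)=2b\exp\{(1-b^2)a^2/2\}.$$

Thus $\Lambda_t'$ is increasing, and it is concave on $(0,1/2]$. The same holds for $\psi_t(v)=\int_0^1\Lambda_t'(sv)\,ds$. The slope of $L$ is $\{\Lambda_t'(p)-\psi_t(p)\}/p\le1/p$.

By concavity, $Q(v)=vL(v)-\Lambda_t(v)$ is nonnegative on $[0,1/2]$, and

$$L(1)=L(\tfrac12)+\tfrac12\psi_t'(p)\ge\psi_t(\tfrac12)+\tfrac12\psi_t'(\tfrac12)=\Lambda_t'(\tfrac12)=1.$$

Since $\Lambda_t(1-v)=1-2v+\Lambda_t(v)$, we obtain $Q(1-v)=Q(v)+\{L(1)-1\}(1-2v)\ge0$ for $v\le1/2$. ∎

For a model (4), let $f_r(z)=P\{H(r,z,\epsilon_1)>x\}$. For $i\ne j$ we have $\hat\chi_{ij}=G(\rho_{ij})$, where

$$G(\rho)=\frac{E\,f_R(Z)f_R(Z')}{E\,f_R(Z)}$$

and $Z,Z'$ are standard normal with correlation $\rho$. The Hermite expansion gives $G(\rho)=\sum_{l\ge0}c_l\rho^l$ with $c_l\ge0$. Also $\sum_lc_l\le1$, because $f_r^2\le f_r$. Hence $G$ is nondecreasing on $[0,1]$, and

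$$|G(\rho)-G(0)|\le|\rho|. \tag{6}$$

**Lemma A.2.** *For every model, all $\rho_0,t\in[0,1]$ and all $0<p\le1/2$,*

$$G\{\rho_0+t(1-\rho_0)\}\le\psi_t(p)+\{G(\rho_0)-p\}_+/p.$$

*Proof.* Write $Z=\sqrt{\rho_0}\,U+\sqrt{1-\rho_0}\,W$ and $Z'=\sqrt{\rho_0}\,U+\sqrt{1-\rho_0}\,W'$, where $W,W'$ have correlation $t$ and $U$ is an independent standard normal. Put $V=E\{f_R(Z)\mid R,U\}$, so that $EV^2/EV=G(\rho_0)$. Conditionally on $(R,U)$, Borell's inequality and Lemma A.1 give

$$E\{f_R(Z)f_R(Z')\mid R,U\}\le\Lambda_t(V)\le VL(V).$$

Taking expectations and dividing by $EV$ yields the bound $L\{G(\rho_0)\}$. The bounds on the slope of $L$ complete the proof. ∎

The next lemma is a version of the comparison inequality of Slepian (1962).

**Lemma A.3.** *In a monotone model, let $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_m\}$ have latent correlation matrices $\rho^A$ and $\rho^B$. Then*

$$\hat\chi(A)-\hat\chi(B)\le\sum_{i<j:\ \rho^A_{ij}>\rho^B_{ij}}(\hat\chi_{a_ia_j}-\hat\chi_{b_ib_j}).$$

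*If $\rho^A\le\rho^B$ entrywise, then also $\hat\theta(A)\ge\hat\theta(B)$. Moreover, $G$ is nondecreasing on $[-1,1]$.*

*Proof.* Fix $r$. The function $f=f_r$ is nondecreasing with values in $[0,1]$. Suppose first that it is smooth with bounded derivatives. Let $Z^s$ have correlation matrix $s\rho^A+(1-s)\rho^B$. Gaussian integration by parts gives

$$\frac d{ds}E\prod_if(Z_i^s)=\sum_{i<j}(\rho^A_{ij}-\rho^B_{ij})\,E\Big\{f'(Z_i^s)f'(Z_j^s)\prod_{l\ne i,j}f(Z_l^s)\Big\}.$$

Drop the terms with $\rho^A_{ij}\le\rho^B_{ij}$, and bound the product over $l$ by one in the others. Each remaining term becomes the derivative of $Ef(Z_i^s)f(Z_j^s)$. Integrate over $s$, extend to general $f$ by smoothing and dominated convergence, and average over $R$. This proves the inequality.

The same argument with $1-f$ gives the statement about $\hat\theta$. The case $m=2$ gives the monotonicity of $G$. ∎

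**Lemma A.4.** *Let $v_y$, $y\in[n]^k$, be vectors in a Hilbert space. Let $M_j$ be the average of $\|v_y-v_z\|^2$ over pairs differing in exactly $j$ coordinates. If $n\ge3$ and $1\le j\le k$, then*

$$M_j\ge\frac jk\Big(1-\frac1{n-1}\Big)M_k.$$

*If $n=2$, then $M_1\ge M_k/k$ (Enflo, 1969).*

*Proof.* Expand $v$ in the characters of $\mathbb Z_n^k$. Let $w_T$ be the sum of the squared norms of the coefficients whose frequency has support $T\subset[k]$. A nontrivial character of $\mathbb Z_n$ has average $r=-1/(n-1)$ over the nonzero elements. Hence

$$M_j=2\sum_{T\ne\emptyset}w_T\big(1-E\,r^{|T\cap J|}\big),$$

where $J$ is a uniformly chosen subset of $[k]$ of size $j$.

The event $T\cap J\ne\emptyset$ has probability at least $j/k$, and on it $r^{|T\cap J|}\le r^2$. So the factor in parentheses is at least $(j/k)(1-r^2)$. For $j=k$ it is at most $1+|r|$, which proves the first claim. When $n=2$, the factor is $2|T|/k\ge2/k$ for $j=1$, and at most $2$ for $j=k$. ∎

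The *order type* of a pair $(y,z)$ in $[q]^k$ is the vector of signs of $z_j-y_j$.

**Lemma A.5.** *Fix $k,n,K$ and $\omega>0$, and let $q$ be large enough. Let $\kappa$ map pairs in $[q]^k$ to $[-1,1]$, and color the points with $K$ colors. Then there is a one-colored subgrid $I_1\times\dots\times I_k$, with all $|I_j|=n$, on which the values of $\kappa$ at pairs of equal order type differ by at most $\omega$.*

*Proof.* A $k$-tuple of two-element subsets defines a box with $2^k$ corners. Color the box by the colors of its corners and by the values of $\kappa$ at ordered pairs of corners, rounded down to multiples of $\omega$. Apply the product Ramsey theorem with $N=n+1$, and delete the largest element of each $I_j$.

Every remaining pair $(y,z)$, including those with $y=z$, occupies corners of a box in positions determined by its order type. In coordinates where $y_j=z_j$, use the deleted element as the upper end of the box. All these boxes have the same color. ∎

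The *grid target* on $[q]^k$ is

$$\chi(A)=\frac1k\,\#\{j:\text{ all points of }A\text{ have the same }j\text{th coordinate}\}. \tag{7}$$

It has the form (2), with $S_y=\{(j,y_j):j\in[k]\}$ and mass $1/k$ at each point. Its restriction to a subgrid is again a grid target.

**Lemma A.6.** *For every $d\ge1$, the grid target is a limit of targets obtained from stationary max-stable processes on $\mathbb R^d$ with finite dependence range. Their coefficients vanish wherever (7) does.*

*Proof.* Choose distinct primes $q_1,\dots,q_k\ge q$, with product $Q$. For $y\in[q]^k$, choose an integer $n_y\in[0,Q)$ with $n_y\equiv y_j\pmod{q_j}$ for all $j$. Place site $y$ at $(n_y,0,\dots,0)$. Define

$$C_j=\Big(\bigcup_{l=0}^{N-1}[lq_j,\,lq_j+1)\Big)\times[0,1)^{d-1}.$$

On $[k]\times\mathbb R^d$, let $\mu$ be counting measure times Lebesgue measure, divided by $kN$. The spectral functions $V_s(j,z)=1\{z\in s+C_j\}$ define a stationary process with finite dependence range.

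The translates of $C_j$ by the sites of $A$ have empty intersection unless those sites share their $j$th grid coordinate. If they do, the intersection has volume between $N-Q$ and $N$. Now apply (3) and let $N\to\infty$. ∎

### A.2 Proof of Theorem 3.1

**1)** Formula (5) gives $\hat\chi_{ij}=\psi_t(p)$ with $t=\chi_{ij}$. The lower bound is the definition of $e(p)$. By the Hermite expansion, $\psi_t(p)$ is convex in $t\in[0,1]$, with endpoint values $p$ and $1$. Hence $\psi_t(p)\le p+(1-p)t\le t+p$.

**2)** By continuity, choose integers $1\le j\le k$ such that $t=1-j/k$ satisfies $t-\psi_t(p)\ge e(p)-\delta/2$. Let $n\ge3$, take $q$ from Lemma A.5 with $\omega=1/n$, and use the grid target on $[q]^k$. Given a model, apply Lemma A.5 with $\kappa=\rho$, and work in the resulting subgrid.

For each nonzero order type there are $n$ points $y^1,\dots,y^n$ such that $(y^a,y^b)$ has that type whenever $a<b$. To obtain them, let each coordinate increase, decrease or stay fixed as the type requires. The average correlation among $n$ standardized variables is at least $-1/(n-1)$. Every correlation in the subgrid is therefore at least $-1/(n-1)-1/n\ge-3/n$. By (6),

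$$|\hat\chi_{yz}-G\{(\rho_{yz})_+\}|\le3/n\qquad(y\ne z). \tag{8}$$

Suppose that $\hat\chi_{yz}<p$ whenever $\chi_{yz}=0$, that is, whenever $y$ and $z$ differ in all coordinates. Let $\rho_0$ be the maximum of $(\rho_{yz})_+$ over these pairs. Then $G(\rho_0)\le p+3/n$ by (8).

Apply Lemma A.4 to $v_y=Z_y\in L^2$, for which $M_k\ge2(1-\rho_0)$. It gives a pair differing in exactly $j$ coordinates with

$$\rho_{yz}\le\rho_0+t_n(1-\rho_0),\qquad t_n=1-\frac jk\Big(1-\frac1{n-1}\Big).$$

This pair has $\chi_{yz}=t$. By (8), the monotonicity of $G$ on $[0,1]$, and Lemma A.2,

$$\hat\chi_{yz}\le\psi_{t_n}(p)+\frac3{np}+\frac3n.$$

The right side does not depend on the model and tends to $\psi_t(p)$. For large $n$ it is at most $t-e(p)+\delta$.

**3)** The function $e$ is continuous and, by Lemma A.1, nonincreasing. Since $\psi_t(1/2)=1-\arccos(t)/\pi$, we have $0<e(1/2)\le1/2$. Thus $p_*$ exists and is unique. Apply parts 1 and 2 with $p=p_*$.

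**4)** Take the grid target on $[2]^6$, and add 29 sites whose sets $S_i$ are disjoint from all others. Suppose that a monotone model has all pairwise errors at most $0.166$.

The added sites and two opposite corners form 31 sites with zero pairwise coefficients. So the largest correlation $\rho_1$ among pairs with $\chi_{ij}=0$ is at least $-1/30$. Put $\rho_0=(\rho_1)_+$. Since $G(-1)\ge0$ and $G(1)\le1$, the odd coefficients of $G$ sum to at most $1/2$. Therefore

$$G(\rho_0)\le G(\rho_1)+\tfrac1{60}\le0.166+\tfrac1{60}<p:=\bar\Phi(0.9)=0.18406\ldots$$

Lemma A.4 gives an edge of the cube with correlation at most $\rho_0+\frac56(1-\rho_0)$. By Lemmas A.2 and A.3, its model coefficient is at most $\psi_{5/6}(p)$.

With $a=0.9$ and $b=11^{-1/2}$, the formula of Owen (1956) gives

$$1-\psi_{5/6}(p)=\frac1{\pi p}\int_0^b\frac{e^{-a^2(1+s^2)/2}}{1+s^2}\,ds\ \ge\ \frac{e^{-0.405}}{\pi p}\Big(b-\frac{1.405\,b^3}3\Big)>0.3329.$$

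The true coefficient of the edge is $5/6$. Its error thus exceeds $0.3329-1/6>0.166$, a contradiction. ∎

*The Hüsler–Reiss family.* Here $\hat\chi_{yz}=2\bar\Phi(\|v_y-v_z\|/2)$ for vectors $v_y$ in a Hilbert space. Consider the grid target on $[2]^5$. If all opposite corners have $\hat\chi_{yz}\le0.211$, their distances exceed $2.5$. By Lemma A.4, some edge then has length greater than $2.5/\sqrt5>1.1$. Its error exceeds $0.8-2\bar\Phi(0.55)>0.217$. So every member of the family has error above $0.211$.

### A.3 Proof of Theorem 3.2

**Lower bound.** Use the grid target on $[q]^m$. Given a monotone model, apply Lemma A.5 with $k=n=m$ and $\kappa(y,z)=\hat\chi_{yz}$. Identify the subgrid with $[m]^m$, preserving order.

Let $b_l$ have entry 2 in coordinate $l$ and entry 1 elsewhere, and put $B=\{b_1,\dots,b_m\}$. Then $\chi(B)=0$. Choose $i\ne j$ to minimize $\hat\chi_{b_ib_j}$. Let $a_l$ have entry $l$ in coordinate $i$, entry $m+1-l$ in coordinate $j$, and entry 1 elsewhere. Then $A=\{a_1,\dots,a_m\}$ has $\chi(A)=1-2/m$.

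Each pair $(a_l,a_{l'})$ with $l<l'$ has the order type of $(b_j,b_i)$. Hence $\hat\chi_{a_la_{l'}}\le\hat\chi_{b_lb_{l'}}+\omega$, and Lemma A.3 gives $\hat\chi(A)\le\hat\chi(B)+m^2\omega$. The errors on $A$ and $B$ therefore sum to at least $1-2/m-m^2\omega$. Since $\omega$ is arbitrary, $\Delta_m\ge1/2-1/m$.

**Upper bound.** Given a target, let $W$ be centered Gaussian with covariance matrix $(\chi_{ij})$. Put

$$\sigma^2=\frac m{\log m},\qquad\Psi(A)=E\exp\Big(\sigma\min_{i\in A}W_i-\frac{\sigma^2}2\Big).$$

We claim that there are universal $c_1,c_2\in(0,1/2]$ such that, for $2\le|A|\le m$,

$$\chi(A)\le\tfrac12\ \Rightarrow\ \Psi(A)\le1-c_1,\qquad\quad\chi(A)\ge1-\frac{c_2}m\ \Rightarrow\ \Psi(A)\ge1-\frac{c_1}3. \tag{9}$$

Label one site of $A$ as 1, and put $M=\max_{i\in A}(W_1-W_i)\ge0$ and $s=1-\chi(A)$. Tilting the measure by $\exp(\sigma W_1-\sigma^2/2)$ gives

$$\Psi(A)=E\exp\Big[\min_{i\in A}\{\sigma(W_i-W_1)-\sigma^2(1-\chi_{1i})\}\Big].$$

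Since $0\le1-\chi_{1i}\le s$,

$$1-\sigma EM-\sigma^2s\ \le\ \Psi(A)\ \le\ Ee^{-\sigma M}. \tag{10}$$

Suppose that $s\ge1/2$. Order $A$ so that each site is as far as possible from the set of its predecessors, in the distance $\|W_i-W_j\|_2=\{2(1-\chi_{ij})\}^{1/2}$. Let $r_l$ be this distance for the $l$th site. In (2), adding that site reduces the measure of the intersection by at most $r_l^2/2$. Hence $\sum_{l\ge2}r_l^2\ge2s\ge1$.

The first $l$ sites are $r_l$-separated. Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) therefore gives $r_l\sqrt{\log l}\le C\,EM$ for a universal $C$. Since $\sum_{l=2}^m1/\log l=O(m/\log m)$, it follows that $\sigma EM\ge c_3$ for a universal $c_3>0$.

Next, $EM\ge E(W_1-W_i)_+=\|W_1-W_i\|_2/\sqrt{2\pi}$ for each $i\in A$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}M\le\max_{i\in A}\|W_1-W_i\|_2^2\le2\pi(EM)^2.$$

By the Paley–Zygmund inequality, $P(M\ge EM/2)\ge1/\{4(1+2\pi)\}$. The upper bound in (10) now proves the first implication in (9), with $c_1=(1-e^{-c_3/2})/\{4(1+2\pi)\}$.

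For the second implication, $M$ is a maximum of at most $m$ centered Gaussian variables with variances at most $2s$. Thus $EM\le2\sqrt{s\log m}$, and (10) gives $\Psi(A)\ge1-2\sqrt{ms}-2ms$. A sufficiently small $c_2$ completes the proof of (9).

Now put $w_1=c_2/(2m)$ and $w_0=1/2-w_1(1-2c_1/3)$. In (5), use the correlation matrix $(1-\omega)(\chi_{ij})+\omega I$ and the link

$$g(z)=w_0+w_1e^{\sigma z-\sigma^2/2}+(1-w_0-w_1)\frac{1\{z>a\}}{\bar\Phi(a)},$$

which has mean one. For $|A|\ge2$, the contribution of the last term vanishes as $a\to\infty$, by Gaussian asymptotic independence. Letting $\omega\to0$ afterwards shows that

$$\hat\chi(A)=\tfrac12+w_1\{\Psi(A)-1+2c_1/3\},\qquad|A|\ge2,$$

is attainable. Note that $|\hat\chi(A)-1/2|\le w_1\le1/8$.

Put $h=w_1c_1/3$, and let $2\le|A|\le m$. There are three cases.

- If $\chi(A)\le1/2$, then $3/8\le\hat\chi(A)\le1/2-h$.
- If $\chi(A)\ge1-c_2/m$, then $1/2+h\le\hat\chi(A)\le5/8$.
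- Otherwise $|\chi(A)-1/2|\le1/2-2w_1$, so the error is at most $1/2-w_1$.

In each case the error is at most $1/2-h=1/2-c_1c_2/(6m)$. ∎

### A.4 Proof of Theorem 3.3

Put $w=2^{-n}$ and $\alpha_j=-\pi/2+(j-1/2)\pi/n$ for $j\in[n]$. Define

$$A=\Big\{\sum_{j=1}^n\xi_j2^{-j}(1,\tan\alpha_j):\ \xi\in\{0,1\}^n\Big\},\qquad B=\{(lw,0):\ l=0,\dots,2^n-1\}.$$

**1)** Projection onto the first axis maps $A$ bijectively onto $B$ and increases no distance. So $\rho^A\le\rho^B$, and Lemma A.3 applies.

For the other parts, let $\Pi_\alpha(s)=-s_1\sin\alpha+s_2\cos\alpha$. Parametrize lines as $\{s:\Pi_\alpha(s)=r\}$, with $\alpha\in[-\pi/2,\pi/2)$ and $r\in\mathbb R$. The measure $d\alpha\,dr$ on lines is invariant under rigid motions. The lines passing within distance $w$ of a finite set $F$ have measure

$$N(F)=\int_{-\pi/2}^{\pi/2}\operatorname{Leb}\{\Pi_\alpha(F)+[-w,w]\}\,d\alpha.$$

For a single point this is $2\pi w$. For $B$ the integrand is $(1-w)|\sin\alpha|+2w$, so

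$$N(B)=2(1-w)+2\pi w\ge1+2\pi w. \tag{11}$$

The points of $\Pi_\alpha(A)$ are $\sum_j\xi_j2^{-j}\sin(\alpha_j-\alpha)/\cos\alpha_j$. Put $d_j=\min(j-\frac12,\,n-j+\frac12)$. Then $\cos\alpha_j\ge2d_j/n$, and $d_J\le d_{J+i}+i\le(2i+1)d_{J+i}$. If $|\alpha-\alpha_J|\le\pi/(2n)$, it follows that

$$\sum_{j=J}^n2^{-j}\frac{|\sin(\alpha_j-\alpha)|}{\cos\alpha_j}\le\frac{\pi\,2^{-J}}{4d_J}\sum_{i\ge0}(2i+1)^22^{-i}\le\frac{27\cdot2^{-J}}{d_J}.$$

There are $2^{J-1}$ choices of $\xi_1,\dots,\xi_{J-1}$. Hence $\Pi_\alpha(A)+[-w,w]$ is covered by $2^{J-1}$ intervals of length $27\cdot2^{-J}/d_J+2w$. Integrating over the $n$ angular intervals gives

$$N(A)\le\frac\pi n\sum_{J=1}^n\Big(\frac{14}{d_J}+2^{J-n}\Big)\le\frac{C\log n}n. \tag{12}$$

**2)** Take a Poisson line process with intensity $\gamma\,d\alpha\,dr$, where $\gamma=\log n$. Put

$$V_s=e^{2\pi w\gamma}\,1\{\text{no line passes within distance }w\text{ of }s\}.$$

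This field is stationary and isotropic with mean one, so it generates a stationary isotropic max-stable process. By (3), $\chi(F)=\exp[-\gamma\{N(F)-2\pi w\}]$. Now (11) gives $\chi(B)\le1/n$, and (12) gives $\chi(A)\ge1-\gamma N(A)\ge1-C(\log n)^2/n$.

**3)** On the space of lines, take $V_s(\alpha,r)=1\{|r-\Pi_\alpha(s)|\le w\}/(2\pi w)$. The resulting process is stationary and isotropic, and $\theta(F)=N(F)/(2\pi w)$ by (3). The claim follows from (11) and (12). ∎

### A.5 Proof of Proposition 3.4

**1)** Enumerate the nonempty sets of sites as $B_1,B_2,\dots$, with the masses $\lambda_{B_l}$ of (2). Take $Z_1=\dots=Z_D=Z$. For $0<\omega<1$, define

$$g_i(z)=\sum_{l:\ i\in B_l}\lambda_{B_l}\,\omega^{-l}\,1\{\bar\Phi(z)\le\omega^l\}.$$

Each $g_i$ is bounded and nondecreasing with mean one. As in (5), $P(X_i>x)\sim1/x$ for every $i$, and the limiting coefficient of $A$ is $E\min_{i\in A}g_i(Z)$.

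Define $\tilde g_i\le g_i$ by replacing the indicators with $1\{\omega^{l+1}<\bar\Phi(z)\le\omega^l\}$. These have disjoint supports, so $E\min_{i\in A}\tilde g_i(Z)=(1-\omega)\chi(A)$. Also $E\{g_i(Z)-\tilde g_i(Z)\}=\omega$. Every coefficient is therefore within $D\omega$ of its target.

**2)** The lower bounds in Sections A.2 and A.3 use only the subgrid supplied by Lemma A.5. After enlarging $q$, that subgrid can be taken one-colored for any fixed number of colors.

In case (a), color the sites by type. On the subgrid the model has the form (4), and both proofs apply unchanged.

In case (b), partition $[0,1]^K$ into cubes of side at most $\omega$. Color site $i$ by the cube containing $(b_{i1},\dots,b_{iK})$. For a one-colored set $A$, the coefficient $\hat\chi(A)$ is within $K\omega$ of $E\,g(\min_{i\in A}Z_i)$. The latter coefficients are attainable, hence limits of coefficients of monotone models. They therefore obey the lower bounds on some one-colored set. The bounds for $\hat\chi$ follow with a loss of $K\omega$, and $\omega$ is arbitrary. ∎
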